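\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\tO}{\widetilde{\mathcal O}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\title{Operator Scaling in $\tO(k\log\kappa)$ Matrix Operations\\ via a Randomized Solver for Noncommutative Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

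\begin{document}

\maketitle

\begin{abstract}
Operator Sinkhorn scales $k$ matrices to prescribed marginals with $\mathcal O(k)$ dense matrix operations per sweep, but it slows down when the spectral gap is small. Newton methods avoid the gap at the price of linear systems whose unknown is a whole matrix. We give a randomized algorithm that solves these systems with $k$ times polylogarithmically many dense operations. It applies to every positive definite sum of squares of Hermitian Sylvester operators, and it works by repeatedly replacing a pool of unitaries with short random products of its members. If an exact scaling with condition number $\kappa$ exists (by triangular factors, when the marginals are not uniform), we then reach trace-norm error $\delta$ with $\tO(k\log 2\kappa)$ dense operations. This bound is polylogarithmic in $1/\delta$ and involves no spectral gap. If the initial dual gap $D$ is merely finite, the same algorithm uses $\tO(k(1+D/\delta))$ operations. All counts are in exact arithmetic and hold with high probability.
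\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Operator scaling is the noncommutative form of the matrix scaling problem behind entropy-regularized optimal transport. It is used to test noncommutative polynomial identities, to compute Brascamp--Lieb constants, and to construct quantum states with given marginals~\cite{gurvits,ggow,ggowbl,franks}. Its standard solver is the operator Sinkhorn iteration. This paper shows that a step of Newton quality costs no more than polylogarithmically many sweeps of that iteration.

Let $A_1,\ldots,A_k\in\C^{n\times m}$ satisfy $\sum_i\|A_i\|_F^2=1$, and set $d=n+m$. Let $a\in\R^n_{++}$ and $b\in\R^m_{++}$ be probability vectors with nonincreasing entries. Given $0<\delta\leq1$, the \emph{operator scaling} problem is to find invertible $L$ and $R$ such that $B_i=LA_iR$ satisfy
\begin{equation}
\mathcal R:=\Bigl\|\sum_iB_iB_i^*-\diag(a)\Bigr\|_1+\Bigl\|\sum_iB_i^*B_i-\diag(b)\Bigr\|_1\leq\delta,
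\label{eq:residual}
\end{equation}
where $\|\cdot\|_1$ is the trace norm. Following Franks~\cite{franks}, we take $L$ lower triangular and $R$ upper triangular. For uniform marginals this is no restriction. For other marginals, approximate scaling reduces to the triangular case after a random change of bases~\cite{franks}. The dual objective is
\begin{equation}
F(L,R)=\sum_i\|LA_iR\|_F^2-\sum_ja_j\log|L_{jj}|^2-\sum_lb_l\log|R_{ll}|^2 .
\label{eq:dual}
\end{equation}
We write $F_\star=\inf F$ and $D=F(I,I)-F_\star$. Entropic transport with cost $C$ and regularization $\varepsilon$ is the case in which the matrices are proportional to $e^{-C_{jl}/(2\varepsilon)}e_je_l^\top$.

A \emph{dense operation} is a product, an inverse, a QR factorization, or a Hermitian eigendecomposition of order at most $d$, or $\mathcal O(d^2)$ scalar operations. Arithmetic is exact, and scalar operations include elementary functions and random draws. A Sinkhorn sweep uses $\mathcal O(k)$ dense operations. The notation $\tO$ hides a fixed power of the logarithms of $k$, $d$, $1/\delta$, the inverse failure probability, and the displayed bound.

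The usual analysis of Sinkhorn gives $\mathcal O(D/\delta^2)$ sweeps~\cite{gurvits,ggow,bfgoww18}. Faster rates are tied to the curvature $\mu_\star$ at the solution. For matrices, Chen and Xu~\cite{chenxu} use momentum to improve the local factor from $1-\mu_\star$ to about $1-\sqrt{2\mu_\star}$. For operators, overrelaxation accelerates the local rate in a similar way~\cite{soma,eisenmann}, and a spectral gap of a nearly balanced input gives linear convergence of the gradient flow~\cite{klr}. All these rates deteriorate polynomially as the curvature tends to zero. Our aim is to remove that dependence from the first iteration on.

For matrices, this was achieved by box-constrained Newton methods~\cite{cmtv,alow}. Cohen, M\k{a}dry, Tsipras, and Vladu~\cite{cmtv} need the work of $\tO(\log\kappa)$ sweeps, where $\kappa$ is the condition number of the scaling. Their Hessian is a graph Laplacian, which can be inverted in nearly linear time~\cite{spielmanteng}. Newton and interior-point methods also exist for operator scaling, with iteration counts polylogarithmic in $1/\delta$~\cite{aglow,bfgoww19,hnw}. Each of their steps, however, involves a generally dense Hessian of order $\Theta(d^2)$. Factoring it takes order $d^{2\omega}$ arithmetic operations, against $kd^\omega$ for a sweep, where $\omega$ is the exponent of matrix multiplication. Conjugate gradients bring back the square root of the condition number. The same difficulty is familiar for linear matrix equations, where the method of Bartels and Stewart~\cite{bartels} does not extend to three or more general terms~\cite{simoncini}.

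We begin from the formula of Chen and Xu~\cite{chenxu} that writes the Sinkhorn Hessian as an average of variances, that is, as the Dirichlet form of a random walk. In the operator case the Hessian is, up to constants, the Dirichlet form of a walk on a unitary group. A long path of this walk is a single group element, and applying it costs as much as applying one step. It is therefore enough to find a few paths that represent the walk, without paying for their length.

The results are the following.
\begin{enumerate}[leftmargin=2em]
\item For Hermitian $P_i$ and $Q_i$, we solve the positive definite equation
\begin{equation}
\sum_{i=1}^k\bigl(P_i^2X-2P_iXQ_i+XQ_i^2\bigr)=Y
\label{eq:sylvester}
\end{equation}
with $k$ times polylogarithmically many dense operations (Corollary~\ref{cor:sylvester}). The condition number enters only through its logarithm. We call the left side a \emph{noncommutative Laplacian}. The underlying preconditioner works for any $k$ unitaries without a common fixed vector, and it only multiplies, inverts, and applies them (Theorem~\ref{thm:pool}).

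\item If $D<\infty$, we solve \eqref{eq:residual} with high probability using
\begin{equation*}
\tO\bigl(k\,\min\{\log2\kappa,\ 1+D/\delta\}\bigr)
\end{equation*}
dense operations (Theorem~\ref{thm:main}). Here $\kappa$ bounds the condition numbers of an exact triangular scaling, and $\kappa=\infty$ if there is none. The algorithm knows neither $\kappa$ nor $D$. To our knowledge, this is the first operator analogue of the bound of~\cite{cmtv}.

\item Strictly positive maps are scaled at a cost nearly linear in the logarithm of their positivity ratio. For integer matrices with polynomially bounded entries, the scaling test for noncommutative singularity takes the work of $\tO(n)$ sweeps, compared with the bound $\tO(n^2)$ for Sinkhorn (Section~\ref{sec:applications}).
\end{enumerate}

Several ingredients are borrowed. A preconditioner built from sparsified powers of a walk is due to Peng and Spielman~\cite{pengspielman}, and graph powers are sparsified by sampling paths in~\cite{cheng}. These methods, like their extension to connection Laplacians~\cite{kyng}, sample individual edges, which \eqref{eq:sylvester} does not have. Derandomized squaring~\cite{rozenman} works in any group, but it multiplies the number of generators at every level. The Cayley sparsifiers of~\cite{basu} depend on the order of a finite group. Our pools resemble product replacement~\cite{celler}, and their analysis uses a martingale decomposition as in the theory of Markov type~\cite{npss}. The new point is that one variance parameter grows only additively from level to level, so that uniform sampling with a fixed pool size suffices. The outer Newton framework and its regularizer follow~\cite{cmtv,aglow,bfgoww19}. We replace its constrained subproblem by an explicit clipped step.

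Section~\ref{sec:geometry} develops the dual geometry, and Section~\ref{sec:algorithm} gives the algorithms. Section~\ref{sec:convergence} contains the main theorems. The probabilistic analysis of the pools is in Appendix~\ref{app:pools}.

\section{Operator scaling and dual geometry}
\label{sec:geometry}

We show that a noncommutative Laplacian models the dual on a ball in the operator norm $\|\cdot\|$. Throughout, $\langle X,Y\rangle=\operatorname{Re}\tr X^*Y$ and $[X,Y]=XY-YX$.

\subsection{Dual objective}

Let $\mathsf G$ be the group of invertible block-diagonal matrices $g=L\oplus R^{-1}$, and let $\mathsf V$ be the space of Hermitian matrices with the same blocks. Set
\begin{equation*}
\mathbf B_i=g\begin{pmatrix}0&A_i\\0&0\end{pmatrix}g^{-1}=\begin{pmatrix}0&B_i\\0&0\end{pmatrix},
\qquad
M(g)=\sum_i\|\mathbf B_i\|_F^2,
\qquad
w=(a,-b)\in\R^d.
\end{equation*}
Write $\det_j$ for the leading principal minor of order $j$, and put $a_{n+1}=b_{m+1}=0$. Define
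\begin{equation}
F(g)=M(g)+\sum_{j=1}^n(a_j-a_{j+1})\log\det\nolimits_j(L^{-1}L^{-*})
+\sum_{j=1}^m(b_j-b_{j+1})\log\det\nolimits_j(R^{-*}R^{-1}).
\label{eq:F}
\end{equation}
We call $g$ \emph{triangular} if $L$ is lower and $R$ is upper triangular. In that case \eqref{eq:F} equals \eqref{eq:dual}. For a parameter $s\geq2+\log d$, let
\begin{equation*}
\Omega(g)=\|g\|_F^2+\|g^{-1}\|_F^2,
\qquad
E(g)=e^{-s}\Omega(g),
\qquad
F_s=F+E.
\end{equation*}
All these functions are unchanged when $g$ is replaced by $ug$ with $u\in\mathsf G$ unitary. A QL and a QR factorization provide $u$ such that $ug$ is triangular. By the polar decomposition, for any $g,\hat g\in\mathsf G$ there is $Z\in\mathsf V$ with $\hat g=ue^{Z/2}g$.

\subsection{Quadratic model}

The numbers $\frac12|w_j-w_l|$ are squared distances between $d$ points of $\R^d$: sort the entries of $w$ and use orthogonal increments. By the Johnson--Lindenstrauss lemma~\cite{jl}, a Gaussian projection to $r=\mathcal O(\log(d/\zeta))$ dimensions preserves them up to a factor in $[0.9,1.1]$ with probability at least $1-\zeta/2$. Translate the first point to the origin. The coordinates give real diagonal matrices $S_1,\ldots,S_r$ with
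\begin{equation}
0.45\,|w_j-w_l|\leq\sum_{i=1}^r\bigl((S_i)_{jj}-(S_i)_{ll}\bigr)^2\leq0.55\,|w_j-w_l|,
\qquad
\sum_{i=1}^rS_i^2\preceq1.1\,I.
\label{eq:jl}
\end{equation}
We assume \eqref{eq:jl} in the rest of this section.

Fix a triangular $g$. Let $P$ range over the Hermitian matrices $(\mathbf B_i+\mathbf B_i^*)/2$, $(\mathbf B_i-\mathbf B_i^*)/(2\mathrm i)$, and $S_1,\ldots,S_r$. With $\Gamma=e^{-s}(gg^*+(gg^*)^{-1})$, define
\begin{align}
G&=\sum_i[\mathbf B_i,\mathbf B_i^*]-\diag(w)+e^{-s}\bigl(gg^*-(gg^*)^{-1}\bigr),
\label{eq:gradient}\\
\cH(X)&=\sum_P[P,[P,X]]+\tfrac12(\Gamma X+X\Gamma),
\qquad
\cH[X]:=\langle X,\cH(X)\rangle.
\label{eq:hessian}
\end{align}
The operator $\cH$ is self-adjoint and positive semidefinite on $\C^{d\times d}$. It preserves $\mathsf V$, because the two terms coming from $\mathbf B_i$ add up to $\frac12([\mathbf B_i,[\mathbf B_i^*,X]]+[\mathbf B_i^*,[\mathbf B_i,X]])$. The first two terms of \eqref{eq:gradient} form a matrix of trace norm $\mathcal R$. Hence
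\begin{equation}
\mathcal R\leq\|G\|_1+E(g).
\label{eq:residual-gradient}
\end{equation}

\begin{proposition}[Quadratic model]
\label{prop:model}
Let $g$ be triangular and $H\in\mathsf V$. Along $t\mapsto e^{tH/2}g$, the functions $F$, $F_s$, and $\log\Omega$ are convex. If $\|H\|\leq1/2$, then
\begin{equation}
\langle G,H\rangle+\tfrac13\cH[H]\leq F_s(e^{H/2}g)-F_s(g)\leq\langle G,H\rangle+\cH[H].
\label{eq:model}
\end{equation}
\end{proposition}

\begin{proof}
We first check that every summand $\chi(t)$ of $\varphi(t)=F_s(e^{tH/2}g)$ satisfies
\begin{equation}
\chi''\geq0,\qquad|\chi'''|\leq2\|H\|\chi''.
\label{eq:robust}
\end{equation}
In an eigenbasis of $H$, both $M$ and $\Omega$ are nonnegative combinations of functions $e^{tx}$ with $|x|\leq2\|H\|$. This gives \eqref{eq:robust} for these terms, as well as the convexity of $\log\Omega$.

Write $H=H_1\oplus H_2$. Since $g$ is triangular, each logarithm in \eqref{eq:F} equals a constant plus $\chi(t)=\log\det_j(e^{tK})$, where $K=-H_1$ or $K=H_2$. Let $\Pi=\Pi(t)$ be the orthogonal projection onto $e^{tK/2}\operatorname{span}\{e_1,\ldots,e_j\}$, and set $Y=(I-\Pi)K\Pi$. Then $\Pi'=\frac12(Y+Y^*)$, and
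\begin{equation*}
\chi'=\tr\Pi K,\qquad\chi''=\|Y\|_F^2,\qquad\chi'''=\tr Y^*KY-\tr YKY^*.
\end{equation*}
Thus \eqref{eq:robust} holds for these terms too.

Adding the derivatives at $t=0$ gives $\varphi'(0)=\langle G,H\rangle$ and
\begin{equation*}
\varphi''(0)=\sum_i\|[H,\mathbf B_i]\|_F^2+\frac12\sum_{j,l}|w_j-w_l||H_{jl}|^2+\tr\Gamma H^2.
\end{equation*}
Hermitian and skew-Hermitian matrices are orthogonal, so $\|[H,\mathbf B_i]\|_F^2$ is the sum of $\|[P,H]\|_F^2$ over the two corresponding matrices $P$. By \eqref{eq:jl}, $0.9\,\varphi''(0)\leq\cH[H]\leq1.1\,\varphi''(0)$. For $\|H\|\leq1/2$ and $t\geq0$, \eqref{eq:robust} gives $e^{-t}\varphi''(0)\leq\varphi''(t)\leq e^t\varphi''(0)$. Therefore
\begin{equation*}
e^{-1}\varphi''(0)\leq\varphi(1)-\varphi(0)-\varphi'(0)\leq(e-2)\varphi''(0).
\end{equation*}
Since $1.1/3<e^{-1}$ and $e-2<0.9$, this proves \eqref{eq:model}.
\end{proof}

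The same computation without $E$ shows that a triangular $g$ minimizes $F$ exactly when $\mathcal R=0$.

\subsection{Sublevel set and maximum principle}

Set $\mathcal K_s=\{g\in\mathsf G:F_s(g)\leq3\}$ and $\beta=40s$. Note that $F_s(I)=1+2de^{-s}\leq2$.

\begin{lemma}[Sublevel bounds]
\label{lem:sublevel}
On $\mathcal K_s$ we have $M+E\leq8s$, $\Omega\leq e^{3s}$, and $F_s\geq-6s$. In particular, $F_s$ attains its minimum. At a triangular $g\in\mathcal K_s$,
\begin{equation*}
\|G\|_F\leq\beta,\qquad\cH\preceq\beta I,\qquad\|\cH(Z)\|\leq\beta\|Z\|\quad(Z\in\mathsf V).
\end{equation*}
\end{lemma}

\begin{proof}
Each minor of order $j$ in \eqref{eq:F} is at least $\Omega^{-j}$, and $\sum_jj(a_j-a_{j+1})=\sum_jj(b_j-b_{j+1})=1$. Using $2\log E\leq E/2+1$, we obtain
\begin{equation*}
F_s\geq M+E-2\log\Omega\geq M+E/2-2s-1.
\end{equation*}
On $\mathcal K_s$ this gives $M+E\leq4s+8\leq8s$, then $\Omega\leq8se^s\leq e^{3s}$, and then $F_s\geq-6s$. The bound on $\Omega$ makes $\mathcal K_s$ compact.

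Next, $\|G\|_F\leq\|G\|_1\leq2M+2+E\leq\beta$. The map
\begin{equation*}
X\mapsto\sum_P[P,[P,X]]=\sum_P(P^2X-2PXP+XP^2)
\end{equation*}
has norm at most $4\|\sum_PP^2\|\leq4(M+1.1)$, both for the Frobenius norm and for the operator norm on Hermitian matrices. Finally, $\|\Gamma\|\leq E$ and $4(M+1.1)+E\leq\beta$.
\end{proof}

\begin{lemma}[Maximum principle]
\label{lem:maximum}
For $t\geq0$, the resolvent $(I+t\cH)^{-1}$ maps $\mathsf V$ to itself and does not increase the operator norm on $\mathsf V$.
\end{lemma}

\begin{proof}
The map $I+t\cH$ is injective and preserves $\mathsf V$, so its inverse preserves $\mathsf V$. Let $Z\in\mathsf V$. Changing its sign if necessary, choose a unit vector $x$ with $Zx=\|Z\|x$. Then
\begin{equation*}
x^*\cH(Z)x=2\sum_Px^*P(\|Z\|I-Z)Px+\|Z\|\,x^*\Gamma x\geq0.
\end{equation*}
Hence $\|Z+t\cH(Z)\|\geq\|Z\|$.
\end{proof}

\section{The scaling algorithm}
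\label{sec:algorithm}

The method has three layers: a preconditioner made of random products, a descent step made of resolvents, and a homotopy in $s$.

\subsection{Pools of random products}
\label{sec:pools}

A \emph{pool} $\cU$ is a finite list of unitary operators on $\C^N$. A \emph{draw} from $\cU$ is a uniformly chosen member, replaced by its inverse with probability $1/2$. For a draw $U$, define the mean and the Laplacian of the pool by
\begin{equation}
\Phi=\E U,\qquad\Delta=I-\Phi=\tfrac12\E(U-I)^*(U-I).
\label{eq:pool}
\end{equation}
Both are Hermitian. A product of $h$ independent draws has mean $\Phi^h$.

Suppose the initial pool has $k$ members and Laplacian $\Delta_0\succeq\mu I$, where $0<\mu\leq1$. For a failure probability $0<\zeta\leq1/2$, set
\begin{equation}
\begin{gathered}
q=\lceil\log_{12}(2/\mu)\rceil,\qquad\theta=\frac1{4q},\qquad v_*=\tfrac43\bigl(\sqrt{2k}+3q\bigr),\\
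h=16\Lambda^2+1,\qquad\lambda_*=5\sqrt\Lambda\,v_*,\qquad p=\bigl\lceil72h\lambda_*^2\Lambda/\theta^2\bigr\rceil.
\end{gathered}
\label{eq:pool-parameters}
\end{equation}
Here $\Lambda$ is the least positive integer with $2Nq(p+2)e^{-\Lambda}\leq\zeta$. Since $p$ is polynomial in $k$, $q$, and $\Lambda$, we have $\Lambda=\mathcal O(\log(kqN/\zeta))$. Define the polynomials
\begin{equation*}
f_1(x)=1+x+\cdots+x^{h-1},\qquad f_2(x)=\frac{1-f_1(x)/h}{1-x}.
\end{equation*}

\begin{algorithm}[Pool preconditioner]
\label{alg:pool}
\textbf{Input:} a pool $\cU_0$, and $\mu$, $\zeta$.
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt,topsep=4pt]
\item For $j=0,\ldots,q-1$, let $\cU_{j+1}$ consist of $p$ independent products, each of $h$ independent draws from $\cU_j$. Multiply out and store every product.
\item Let $\Phi_j$ be the mean of $\cU_j$. Return the procedure that applies $\cP_0$, where
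\begin{equation}
\cP_q=I,\qquad\cP_j=\frac1hf_1(\Phi_j)\,\cP_{j+1}\,f_1(\Phi_j)+f_2(\Phi_j).
\label{eq:recursion}
\end{equation}
\end{enumerate}
\end{algorithm}

In our application, $\C^N=\C^{d\times d}$ and every member has the form $X\mapsto u_1Xu_2^*$ with $u_1,u_2$ unitary. Products and inverses keep this form. A member of $\cU_j$ is a word of length $h^j$ in the initial pool, yet it is stored as two matrices of order $d$.

\subsection{Clipped resolvent step}

The model \eqref{eq:model} is valid only for $\|H\|\leq1/2$. We enforce this constraint separately at each time scale. For an integer $J\geq1$ and $0\leq j\leq J$, let
\begin{equation*}
t_j=2^j/\beta,\qquad\cT_j=(I+t_j\cH)^{-1},\qquad\sigma=\frac1{4(J+1)}.
\end{equation*}
Let $\clip$ truncate eigenvalues to $[-1,1]$. On $\mathsf V$, this is the Frobenius projection onto the unit ball of the operator norm. The step is
\begin{equation}
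W_j=\clip(-8t_j\cT_jG),\qquad H=\sigma\sum_{j=0}^J\cT_jW_j.
\label{eq:step}
\end{equation}

\begin{lemma}[Model decrease]
\label{lem:step}
Assume \eqref{eq:jl}, and let $g\in\mathcal K_s$ be triangular. Then $H\in\mathsf V$, $\|H\|\leq1/4$, and every $Z\in\mathsf V$ with $\|Z\|\leq1/2$ satisfies
\begin{equation}
\langle G,H\rangle+\cH[H]\leq\sigma\Bigl(\langle G,Z\rangle+\tfrac13\cH[Z]+\frac d{64t_J}\Bigr).
\label{eq:step-decrease}
\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:maximum}. The matrix $W_j$ minimizes
\begin{equation*}
\psi_j(W)=\langle\cT_jG,W\rangle+\frac{\|W\|_F^2}{16t_j}
\end{equation*}
over $W\in\mathsf V$ with $\|W\|\leq1$. Since $x/(1+tx)^2\leq1/(4t)$ for $x\geq0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\cH[H]\leq\sigma^2(J+1)\sum_j\frac{\|W_j\|_F^2}{4t_j}=\sigma\sum_j\frac{\|W_j\|_F^2}{16t_j}.
\end{equation*}
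Thus the left side of \eqref{eq:step-decrease} is at most $\sigma\sum_j\psi_j(W_j)$.

We now split $Z$ over the scales. The resolvent identities are
\begin{equation*}
I-\cT_0=\cT_0\,t_0\cH,\qquad
\cT_j-\cT_{j+1}=\cT_j\,t_j\cH\cT_{j+1},\qquad
t_j\cH\cT_{j+1}=\tfrac12(I-\cT_{j+1}).
\end{equation*}
Hence $Z=\sum_j\cT_jZ_j$, where
\begin{equation*}
Z_0=t_0\cH Z+t_0\cH\cT_1Z,\qquad Z_j=t_j\cH\cT_{j+1}Z\quad(0<j<J),\qquad Z_J=Z.
\end{equation*}
Lemmas~\ref{lem:sublevel} and~\ref{lem:maximum} give $\|Z_j\|\leq2\|Z\|\leq1$. Moreover, $t_0\cH\preceq I$ and
\begin{equation*}
\sum_{j<J}t_j\cH\cT_{j+1}^2\preceq\sum_{j<J}(\cT_j-\cT_{j+1})\preceq I.
\end{equation*}
All these operators commute, so
\begin{equation*}
\sum_{j<J}\frac{\|Z_j\|_F^2}{t_j}\leq2t_0\|\cH Z\|_F^2+2\sum_{j<J}t_j\|\cH\cT_{j+1}Z\|_F^2\leq4\cH[Z].
\end{equation*}
Together with $\|Z\|_F^2\leq d/4$, this yields
\begin{equation*}
\sum_j\psi_j(W_j)\leq\sum_j\psi_j(Z_j)\leq\langle G,Z\rangle+\tfrac14\cH[Z]+\frac d{64t_J}.\qedhere
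\end{equation*}
\end{proof}

The operator $I+t\cH$ has the form \eqref{eq:sylvester} with $2k+r+3$ terms. The pairs $(P_i,Q_i)$ are
\begin{equation}
(\sqrt t\,P,\sqrt t\,P),\qquad\bigl((t\Gamma/2)^{1/2},0\bigr),\qquad\bigl(0,(t\Gamma/2)^{1/2}\bigr),\qquad(I,0).
\label{eq:pairs}
\end{equation}
For $g\in\mathcal K_s$ and $t\leq t_J$, its spectrum lies in $[1,1+2^J]$.

\begin{algorithm}[Fixed-parameter scaling]
\label{alg:fixed}
\textbf{Input:} $s\geq2+\log d$, and $\delta$, $\zeta$.
\begin{enumerate}[label=\arabic*.,leftmargin=2em,itemsep=2pt,topsep=4pt]
\item Draw $S_1,\ldots,S_r$ as in \eqref{eq:jl}. Set $g=I$ and
\begin{equation*}
\eta=\frac{\delta^2}{16d\beta},\quad
J=\Bigl\lceil\log_2\frac{24sd\beta}\eta\Bigr\rceil,\quad
\xi=\frac{\sigma4^{-J}}9,\quad
T=\Bigl\lceil\frac{12s}\sigma\log\frac{14s}\eta\Bigr\rceil.
\end{equation*}
\item Repeat $T$ times:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
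\item For $0\leq j\leq J$, build the solver of Corollary~\ref{cor:sylvester} for $I+t_j\cH$, with spectral bounds $1$ and $1+2^J$, accuracy $\xi$, and failure probability $\zeta/(2T(J+1))$.
\item Evaluate \eqref{eq:step} with these solvers, projecting each solution orthogonally onto $\mathsf V$. Call the result $\widetilde H$.
\item Replace $g$ by a triangular matrix $ue^{\widetilde H/2}g$, with $u\in\mathsf G$ unitary.
\end{enumerate}
\item Return $g$.
\end{enumerate}
\end{algorithm}

\subsection{Homotopy}

The right value of $s$ is unknown, so we double it until the residual is small.

\begin{algorithm}[Scaling with homotopy]
\label{alg:homotopy}
\textbf{Input:} $\delta$, $\zeta$. For $\ell=0,1,\ldots$, run Algorithm~\ref{alg:fixed} with $s=2^\ell(2+\log d)$. Return the first output that satisfies $\mathcal R\leq\delta$.
\end{algorithm}

\section{Convergence}
\label{sec:convergence}

We treat the three layers in order and then give two applications.

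\subsection{The linear solver}

\begin{theorem}[Pool preconditioner]
\label{thm:pool}
Let $\cU_0$ be a pool of $k$ unitaries on $\C^N$ with $\Delta_0\succeq\mu I$, where $0<\mu\leq1$. With probability at least $1-\zeta$, Algorithm~\ref{alg:pool} returns a Hermitian operator with
\begin{equation}
\tfrac38\Delta_0^{-1}\preceq\cP_0\preceq\tfrac83\Delta_0^{-1}.
\label{eq:preconditioner}
\end{equation}
The construction uses
\begin{equation*}
\mathcal O(qph)=\mathcal O\bigl((k+q^2)q^3\Lambda^6\bigr)
\end{equation*}
products and inversions of unitaries. One application of $\cP_0$ uses $\mathcal O(qph)$ vector operations and applications of stored unitaries or their inverses.
\end{theorem}

Appendix~\ref{app:pools} proves the theorem. Its main step shows that no member of any pool carries much more than $k$ times the average energy in any direction.

\begin{corollary}[Noncommutative Laplacian systems]
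\label{cor:sylvester}
Let $P_i,Q_i\in\C^{d\times d}$ be Hermitian, and let $\mathcal L(X)$ be the left side of \eqref{eq:sylvester}. Suppose that bounds $0<\mu_-\leq\mu_+$ with $\mu_-I\preceq\mathcal L\preceq\mu_+I$ are given, and let $0<\xi\leq1/2$. With probability at least $1-\zeta$, one obtains a solver that, for every $Y$, returns $X$ with
\begin{equation*}
\|X-\mathcal L^{-1}Y\|_{\mathcal L}\leq\xi\|\mathcal L^{-1}Y\|_{\mathcal L},
\qquad\text{where }\|X\|_{\mathcal L}^2=\langle X,\mathcal L(X)\rangle.
\end{equation*}
The construction and each solve use at most
\begin{equation*}
\mathcal O\Bigl(k\,\log^{\mathcal O(1)}\Bigl(\frac{2kd\mu_+}{\zeta\mu_-}\Bigr)\log\frac1\xi\Bigr)
\end{equation*}
dense operations.
\end{corollary}

\begin{proof}
The maps $\mathcal D_i(X)=(P_iX-XQ_i)/\sqrt{\mu_+}$ are self-adjoint, and $\mathcal L=\mu_+\sum_i\mathcal D_i^2$. Hence $\|\mathcal D_i\|\leq1$. Take the pool of unitaries
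\begin{equation*}
e^{\mathrm i\mathcal D_i}:\ X\mapsto e^{\mathrm iP_i/\sqrt{\mu_+}}\,X\,e^{-\mathrm iQ_i/\sqrt{\mu_+}}.
\end{equation*}
Its Laplacian is $\Delta_0=\frac1k\sum_i(I-\cos\mathcal D_i)$. Since $x^2/3\leq1-\cos x\leq x^2/2$ on $[-1,1]$,
\begin{equation*}
\frac{\mathcal L}{3k\mu_+}\preceq\Delta_0\preceq\frac{\mathcal L}{2k\mu_+}.
\end{equation*}
Apply Theorem~\ref{thm:pool} with $N=d^2$ and $\mu=\mu_-/(3k\mu_+)$. Then $\cP=\cP_0/(8k\mu_+)$ satisfies $\frac3{32}\mathcal L^{-1}\preceq\cP\preceq\mathcal L^{-1}$. The iteration $X\leftarrow X+\cP(Y-\mathcal L(X))$, started at zero, contracts the error by $29/32$ in $\|\cdot\|_{\mathcal L}$. Each operation counted in Theorem~\ref{thm:pool} takes $\mathcal O(1)$ dense operations.
\end{proof}

Adding pairs $(P,0)$ and $(0,Q)$ shows that the corollary covers every positive definite equation $K_1X+XK_2-2\sum_iP_iXQ_i=Y$ with $K_1\succeq\sum_iP_i^2$ and $K_2\succeq\sum_iQ_i^2$. This condition plays the role of diagonal dominance.

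\subsection{Linear convergence at a fixed parameter}

\begin{proposition}[One stage]
\label{prop:stage}
Algorithm~\ref{alg:fixed} uses $\tO(ks)$ dense operations on every input. With probability at least $1-\zeta$, its output satisfies
\begin{equation}
F_s(g)\leq\min F_s+\eta,\qquad\|G\|_1\leq\delta/2.
\label{eq:stage}
\end{equation}
\end{proposition}

\begin{proof}
We have $J=\mathcal O(\log(sd/\delta))$, $\log(1/\xi)=\mathcal O(J)$, and $T=\mathcal O(sJ^2)$. The cost therefore follows from \eqref{eq:pairs} and Corollary~\ref{cor:sylvester}. By a union bound, with probability at least $1-\zeta$, \eqref{eq:jl} holds and every solver built at a point of $\mathcal K_s$ succeeds. We work on this event.

Consider a step from $g\in\mathcal K_s$. Since $I+t_j\cH\succeq I$, a solve with right side $Y$ has Frobenius error at most $\xi\|Y\|_F$. The maps $\clip$ and $\cT_j$ and the projection onto $\mathsf V$ are nonexpansive in that norm. Using $t_J\|G\|_F\leq2^J$ and $\sqrt d\leq2^J$, we get
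\begin{equation*}
\|\widetilde H-H\|_F\leq\tfrac14\xi\bigl(\sqrt d+8t_J\|G\|_F\bigr)\leq\tfrac14\sigma2^{-J}.
\end{equation*}
Thus $\|\widetilde H\|\leq1/2$. By Lemma~\ref{lem:sublevel}, replacing $H$ by $\widetilde H$ changes the left side of \eqref{eq:step-decrease} by at most $2\beta d\|\widetilde H-H\|_F\leq\sigma d/(2t_J)$. Proposition~\ref{prop:model} and Lemma~\ref{lem:step} now give
\begin{equation}
F_s(e^{\widetilde H/2}g)-F_s(g)\leq\sigma\bigl(F_s(e^{Z/2}g)-F_s(g)\bigr)+\frac{\sigma d}{t_J}
\qquad(Z\in\mathsf V,\ \|Z\|\leq\tfrac12).
\label{eq:one-step}
\end{equation}

Write a minimizer of $F_s$ as $ue^{Z_\star/2}g$. Both this point and $g$ satisfy $\Omega\leq e^{3s}$, so $\|Z_\star\|\leq6s$. Take $Z=Z_\star/(12s)$ in \eqref{eq:one-step}, and let $\mathcal E_i$ be the value of $F_s-\min F_s$ after $i$ steps. Convexity and $d/t_J\leq\eta/(24s)$ yield
\begin{equation*}
\mathcal E_{i+1}-\frac\eta2\leq\Bigl(1-\frac\sigma{12s}\Bigr)\Bigl(\mathcal E_i-\frac\eta2\Bigr).
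\end{equation*}
By induction, $\mathcal E_i\leq\max\{\mathcal E_0,\eta/2\}$, so every iterate stays in $\mathcal K_s$. Since $\mathcal E_0\leq2+6s\leq7s$, the choice of $T$ gives $\mathcal E_T\leq\eta$.

If $G\neq0$ at the output, apply the upper bound in \eqref{eq:model} to the direction $-\sqrt{\eta/\beta}\,G/\|G\|_F$. This gives $-\eta\leq-\sqrt{\eta/\beta}\,\|G\|_F+\eta$. Hence $\|G\|_1\leq\sqrt d\,\|G\|_F\leq2\sqrt{d\beta\eta}=\delta/2$.
\end{proof}

\subsection{Global homotopy estimate}

When $D<\infty$, one quantity measures the trade-off between the size of a scaling and its dual gap:
\begin{equation}
\rho_\delta=\inf_{\hat g\in\mathsf G}\Bigl\{\log\Omega(\hat g)+\frac{F(\hat g)-F_\star}\delta\Bigr\}\geq\log2d.
\label{eq:rho}
\end{equation}

\begin{theorem}[Global complexity]
\label{thm:main}
Assume $D<\infty$, and let $0<\delta\leq1$ and $0<\zeta\leq1/2$. Any output of Algorithm~\ref{alg:homotopy} is a triangular scaling with $\mathcal R\leq\delta$. With probability at least $1-\zeta$, the algorithm stops within
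\begin{equation*}
\mathcal O\Bigl(k\rho_\delta\,\log^{\mathcal O(1)}\frac{kd\rho_\delta}{\delta\zeta}\Bigr)
\end{equation*}
dense operations. Moreover,
\begin{equation}
\rho_\delta\leq\log2d+\min\{D/\delta,\ 2\log\kappa\},
\label{eq:rho-bound}
\end{equation}
where $\kappa\in[1,\infty]$ bounds the condition numbers of $L$ and $R$ for some exact triangular scaling, and $\kappa=\infty$ if none exists. For uniform $a$ and $b$, any exact scaling may be used.
\end{theorem}

\begin{proof}
The first claim is the stopping rule. For the second, we show that \eqref{eq:stage} implies $\mathcal R\leq\delta$ whenever
\begin{equation}
s\geq8\rho_\delta+\log(1/\delta)+2.
\label{eq:threshold}
\end{equation}
By \eqref{eq:residual-gradient}, it suffices to prove $E(g)\leq\delta/2$. Suppose instead that $E(g)>\delta/2$. Then $\log\Omega(g)>8\rho_\delta+2-\log2$. By \eqref{eq:rho}, there is $\hat g$ with
\begin{equation*}
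\tau:=\log\frac{\Omega(g)}{\Omega(\hat g)}\geq1+\frac{8(F(\hat g)-F_\star)}\delta.
\end{equation*}
Write $\hat g=ue^{Z/2}g$ and set $g'=e^{Z/(2\tau)}g$. Convexity of $F$ and of $\log\Omega$ gives
\begin{equation*}
F(g')-F(g)\leq\frac{F(\hat g)-F_\star}\tau\leq\frac\delta8,
\qquad
E(g')\leq e^{-1}E(g).
\end{equation*}
Therefore $F_s(g')-F_s(g)\leq\delta/8-(1-e^{-1})\delta/2<-\delta/8<-\eta$. This contradicts \eqref{eq:stage}.

The first stage satisfying \eqref{eq:threshold} has $s=\mathcal O(\rho_\delta+\log(1/\delta))$, and it succeeds with probability at least $1-\zeta$. The cost bounds of the stages up to it form a geometric series, so Proposition~\ref{prop:stage} gives the stated count.

The choice $\hat g=I$ gives the first bound in \eqref{eq:rho-bound}. For the second, let $(L,R)$ be an exact triangular scaling, which minimizes $F$. Replace it by $(cL,R/c)$ so that $\|L\|=\|R\|=:\nu$. Since $M=1$ and $\sum_i\|A_i\|_F^2=1$, we have $(\nu/\kappa)^4\leq1\leq\nu^4$. All singular values of $L$ and $R$ thus lie in $[1/\kappa,\kappa]$, and $\Omega\leq2d\kappa^2$. For uniform marginals, unitary factors make any exact scaling triangular without changing its marginals or condition numbers.
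\end{proof}

\subsection{Two applications}
\label{sec:applications}

The first application is the operator counterpart of a bounded transport cost. For a Gibbs kernel, the parameter $\Theta$ below is $(\max C-\min C)/\varepsilon$.

\begin{corollary}[Strictly positive maps]
Suppose that $0<\alpha\leq\sum_i|x^*A_iy|^2\leq e^\Theta\alpha$ for all unit vectors $x$ and $y$. Then, with probability at least $1-\zeta$, Algorithm~\ref{alg:homotopy} solves \eqref{eq:residual} with
\begin{equation*}
\tO\Bigl(k\Bigl(\Theta+\log\frac{2d}{\min\{a_n,b_m\}}\Bigr)\Bigr)
\end{equation*}
dense operations.
\end{corollary}

\begin{proof}
We have $M\geq\alpha\|L\|_F^2\|R\|_F^2$. Hence \eqref{eq:dual} has compact sublevel sets among triangular pairs with $\|L\|_F=\|R\|_F$, and an exact scaling exists. It satisfies $LKL^*=\diag(a)$, where $K=\sum_iA_iRR^*A_i^*$ has condition number at most $e^\Theta$. So $LL^*$ has condition number at most $e^\Theta/a_n$. The same argument applies to $R$. Now use Theorem~\ref{thm:main}.
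\end{proof}

Square matrices $A_i$ are \emph{noncommutatively singular} if there are subspaces $\mathsf X,\mathsf Y$ with $\dim\mathsf Y<\dim\mathsf X$ and $A_i\mathsf X\subset\mathsf Y$ for all $i$. Otherwise, $\det(\sum_iA_i\otimes X_i)$ is a nonzero polynomial in the entries of $n\times n$ matrices $X_i$; see \cite[Theorem~1.4]{ggow} and, for the size of the $X_i$, \cite{derksen}.

\begin{corollary}[Noncommutative singularity]
Let $A_1,\ldots,A_k\in\mathbb Z^{n\times n}$ and $\Sigma=\sum_i\|A_i\|_F^2>0$. Noncommutative singularity can be decided, with one-sided error at most $\zeta$, using $\tO(kn\log(2k\Sigma))$ dense operations.
\end{corollary}

\begin{proof}
We scale $A_i/\sqrt\Sigma$ to uniform marginals. In the singular case, every scaled tuple $(B_i)$ has subspaces $\mathsf X,\mathsf Y$ as above. Their orthogonal projections satisfy $\sum_i\|B_i\Pi_{\mathsf X}\|_F^2\leq\sum_i\|\Pi_{\mathsf Y}B_i\|_F^2$, which forces $\mathcal R\geq1/n$.

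In the other case, the determinant polynomial is nonzero with integer coefficients. By Parseval's identity, it has modulus at least one at some matrices $X_i$ whose entries have modulus one. The arithmetic--geometric mean inequality gives
\begin{equation*}
\frac{|\det L\det R|^{2/n}}\Sigma\leq\Bigl|\det\sum_iB_i\otimes X_i\Bigr|^{2/n^2}\leq\frac1{n^2}\Bigl\|\sum_iB_i\otimes X_i\Bigr\|_F^2\leq kM.
\end{equation*}
Thus $F\geq M-\log M-\log(k\Sigma)\geq1-\log(k\Sigma)$, and $D\leq\log(k\Sigma)$. Take $\delta=1/(2n)$. By \eqref{eq:rho-bound}, an explicit $s=\mathcal O(n\log(2k\Sigma))$ then satisfies \eqref{eq:threshold}. Run Algorithm~\ref{alg:fixed} once with this $s$, and answer ``nonsingular'' exactly when $\mathcal R\leq\delta$.
\end{proof}

\section{Conclusion}

Noncommutative Laplacian systems can be solved with polylogarithmically more dense operations than it takes to apply them term by term. As a result, operator scaling has the same $\tO(\log\kappa)$ sweep count as matrix scaling, from a cold start and without a spectral gap. The gain comes from multiplying the generators of the walk, so the method needs the matrices $A_i$ themselves and not only their marginals.

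The results are theoretical, and no experiments are reported. The logarithmic factors are large, and we have not analyzed rounding errors or bit complexity. Sparse or low-rank structure is not exploited, so graph methods remain preferable for ordinary transport. The Hessian of tensor scaling with three or more factors does not have the form \eqref{eq:sylvester} in any way that we know, and that case remains open.

\appendix
\section{Analysis of the pools}
\label{app:pools}

Here we prove Theorem~\ref{thm:pool}, with the parameters \eqref{eq:pool-parameters}. For a pool with $\Delta\succ0$ and a draw $U$, define
\begin{equation*}
c(U)=(U-I)\Delta^{-1/2},\qquad
v(\cU)=\|\E\,c(U)c(U)^*\|^{1/2},\qquad
\lambda(\cU)=\max_U\|c(U)\|.
\end{equation*}
The maximum is over all possible draws. By \eqref{eq:pool}, $\E\,c(U)^*c(U)=2I$. Also $\|c(U^*)\|=\|c(U)\|$, because $U^*-I=-U^*(U-I)$.

The number $\lambda$ decides how many samples are needed. Bounding it in terms of its previous value alone would lose a logarithmic factor at each level. We therefore track $v$ as well. We show that $v$ grows by about $3$ per level, and that $\lambda$ returns to the order of $\sqrt\Lambda\,v$ at each level.

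\subsection{Concentration}

\begin{lemma}[Matrix Freedman inequality; Corollary~1.3 in \cite{tropp}]
\label{lem:freedman}
Let $X_t$ be a finite martingale difference sequence of $N\times N$ matrices. Suppose that, almost surely, $\|X_t\|\leq K$ and both $\|\sum_t\E_{t-1}X_tX_t^*\|$ and $\|\sum_t\E_{t-1}X_t^*X_t\|$ are at most $\varsigma^2$. Then, with probability at least $1-2Ne^{-\Lambda}$,
\begin{equation*}
\Bigl\|\sum_tX_t\Bigr\|\leq\sqrt{2\Lambda}\,\varsigma+\tfrac23K\Lambda.
\end{equation*}
\end{lemma}

We also use the following special case. Let $X_1,\ldots,X_p$ be independent copies of a random matrix with $0\preceq X\preceq KI$ and $\|\E X\|\leq\nu$, where $\nu\geq1$. Then $\|X-\E X\|\leq K$ and $\E(X-\E X)^2\preceq K\nu I$. If $p\geq8K\Lambda/\theta^2$, then with probability at least $1-2Ne^{-\Lambda}$,
\begin{equation}
\Bigl\|\frac1p\sum_iX_i-\E X\Bigr\|\leq\frac{\theta\sqrt\nu}2+\frac{\theta^2}{12}\leq\theta\nu.
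\label{eq:sampling}
\end{equation}

\subsection{One random product}

Since $h$ is odd,
\begin{equation}
0<\frac1{1-x^h}\leq1+\frac1{h(1-x)},\qquad-1\leq x<1.
\label{eq:scalar}
\end{equation}
For $x<0$ the middle term is at most one. For $x\geq0$, use $1-x^h=(1-x)f_1(x)\geq h(1-x)x^h$. In particular, $\bar\Delta:=I-\Phi^h$ is positive definite whenever $\Delta$ is. Put $\bar c(W)=(W-I)\bar\Delta^{-1/2}$.

\begin{lemma}[Product estimate]
\label{lem:product}
Let $\cU$ satisfy $\Delta\succ0$, $v:=v(\cU)\leq v_*$, and $\lambda(\cU)\leq\lambda_*$. Let $W$ be a product of $h$ independent draws. Then
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\|\E\,\bar c(W)\bar c(W)^*\|\leq(v+3)^2$;
\item $\|\bar c(W)\|\leq3\sqrt h\,\lambda_*$ always;
\item $\|\bar c(W)\|\leq\frac45\lambda_*$ with probability at least $1-2Ne^{-\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $\Delta$ for the interval $(0,1/h]$. By \eqref{eq:scalar},
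\begin{equation*}
\bar\Delta^{-1}\preceq2I+h^{-1}\Delta^{-1}\Pi.
\end{equation*}
Since $\|W-I\|\leq2$, it follows that
\begin{equation}
\bar c(W)\bar c(W)^*\preceq8I+YY^*,\qquad Y:=h^{-1/2}(W-I)\Delta^{-1/2}\Pi.
\label{eq:split}
\end{equation}

Write $W_t=U_1\cdots U_t$, so that $W_0=I$, $W_h=W$, and $W-I=\sum_tW_{t-1}(U_t-I)$. Because $\E\,c(U)=-\Delta^{1/2}$,
\begin{equation*}
Y=\mathcal M-h^{-1/2}\sum_{t=1}^hW_{t-1}\Delta^{1/2}\Pi,
\qquad
\mathcal M=\sum_{t=1}^hX_t,
\qquad
X_t=h^{-1/2}W_{t-1}\bigl(c(U_t)-\E\,c(U)\bigr)\Pi.
\end{equation*}
As $\|\Delta^{1/2}\Pi\|\leq h^{-1/2}$, we have $\|Y-\mathcal M\|\leq1$. The matrix $W_{t-1}$ is unitary and independent of $U_t$. Thus the $X_t$ are martingale differences, with
\begin{equation}
\|X_t\|\leq\frac{2\lambda_*}{\sqrt h},\qquad
\E_{t-1}X_tX_t^*\preceq\frac{v^2}hI,\qquad
\E_{t-1}X_t^*X_t\preceq\frac2hI.
\label{eq:increments}
\end{equation}
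Here we used that centering decreases both second moments.

Orthogonality of the increments gives $\E\mathcal M\mathcal M^*\preceq v^2I$. For a unit vector $x$, Minkowski's inequality then gives $(\E\|Y^*x\|^2)^{1/2}\leq v+1$. Since $8+(v+1)^2\leq(v+3)^2$, \eqref{eq:split} proves~(i).

In the same way, \eqref{eq:split} gives $\|\bar c(W)\|\leq\|\mathcal M\|+3$. Note that $v_*\geq4$ and $\lambda_*\geq20$. The bound $\|\mathcal M\|\leq2\sqrt h\,\lambda_*$ proves~(ii). Finally, apply Lemma~\ref{lem:freedman} to \eqref{eq:increments} with $\varsigma=v_*$. With the stated probability,
\begin{equation*}
\|\bar c(W)\|\leq\sqrt{2\Lambda}\,v_*+\frac{4\Lambda\lambda_*}{3\sqrt h}+3
\leq\Bigl(\frac{\sqrt2}5+\frac13+\frac3{20}\Bigr)\lambda_*\leq\frac45\lambda_*.\qedhere
\end{equation*}
\end{proof}

\subsection{One level}

\begin{lemma}[Resampling]
\label{lem:level}
Under the assumptions of Lemma~\ref{lem:product}, let $\cU'$ consist of $p$ independent copies $W^{(1)},\ldots,W^{(p)}$ of $W$, and let $\Delta'$ be its Laplacian. With probability at least $1-\zeta/q$,
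\begin{equation}
(1-\theta)\bar\Delta\preceq\Delta'\preceq(1+\theta)\bar\Delta,
\qquad
v(\cU')\leq\frac{v+3}{1-\theta},
\qquad
\lambda(\cU')\leq\lambda_*.
\label{eq:level}
\end{equation}
\end{lemma}

\begin{proof}
Consider the positive semidefinite random matrices
\begin{equation*}
X=\tfrac12\bar c(W)^*\bar c(W),\qquad
X'=\tfrac12\bigl(\bar c(W)\bar c(W)^*+\bar c(W^*)\bar c(W^*)^*\bigr).
\end{equation*}
By Lemma~\ref{lem:product}(ii), both have norm at most $K=9h\lambda_*^2$, and $p\geq8K\Lambda/\theta^2$. Since $\E W=\Phi^h$, we have $\E X=I$. Since $W^*$ has the same law as $W$, Lemma~\ref{lem:product}(i) gives $\|\E X'\|\leq(v+3)^2$.

Apply \eqref{eq:sampling} to $X$ and to $X'$, and apply Lemma~\ref{lem:product}(iii) to each $W^{(i)}$. The total failure probability is at most $2N(p+2)e^{-\Lambda}\leq\zeta/q$.

The sample mean of $X$ is $\bar\Delta^{-1/2}\Delta'\bar\Delta^{-1/2}$, which gives the first part of \eqref{eq:level}. In particular, $(\Delta')^{-1}\preceq(1-\theta)^{-1}\bar\Delta^{-1}$. So $v(\cU')^2$ is at most $(1-\theta)^{-1}$ times the norm of the sample mean of $X'$, and
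\begin{equation*}
v(\cU')^2\leq\frac{1+\theta}{1-\theta}(v+3)^2\leq\frac{(v+3)^2}{(1-\theta)^2}.
\end{equation*}
Likewise, $\lambda(\cU')\leq(1-\theta)^{-1/2}\cdot\frac45\lambda_*\leq\lambda_*$, because $\theta\leq1/4$.
\end{proof}

\subsection{From levels to the preconditioner}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
By \eqref{eq:pool}, every member $U$ of $\cU_0$ satisfies $(U-I)^*(U-I)\preceq2k\Delta_0$. Hence $v(\cU_0)\leq\lambda(\cU_0)\leq\sqrt{2k}$. Apply Lemma~\ref{lem:level} to each level, conditionally on the earlier ones, and use $(1-\theta)^q\geq3/4$. With probability at least $1-\zeta$, \eqref{eq:level} holds at all $q$ levels, and
\begin{equation*}
v(\cU_j)\leq(1-\theta)^{-j}\bigl(\sqrt{2k}+3j\bigr)\leq v_*,\qquad\lambda(\cU_j)\leq\lambda_*.
\end{equation*}

Let $\Delta_j=I-\Phi_j$. By \eqref{eq:scalar}, \eqref{eq:level}, and $h\geq16$,
\begin{equation*}
\|\Delta_{j+1}^{-1}\|\leq\frac43\Bigl(1+\frac{\|\Delta_j^{-1}\|}h\Bigr)\leq\frac43+\frac{\|\Delta_j^{-1}\|}{12}.
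\end{equation*}
Thus $\|\Delta_q^{-1}\|\leq\frac{16}{11}+12^{-q}/\mu\leq2$. Since also $\Delta_q\preceq2I$, we obtain $\frac12\Delta_q^{-1}\preceq\cP_q\preceq2\Delta_q^{-1}$.

The definitions of $f_1$ and $f_2$ give the identity
\begin{equation}
\Delta_j^{-1}=\frac1hf_1(\Phi_j)\,(I-\Phi_j^h)^{-1}f_1(\Phi_j)+f_2(\Phi_j).
\label{eq:identity}
\end{equation}
Here $f_2(\Phi_j)\succeq0$, because $f_1\leq h$ on $[-1,1]$. By \eqref{eq:level},
\begin{equation*}
(1-\theta)(I-\Phi_j^h)^{-1}\preceq\Delta_{j+1}^{-1}\preceq(1-\theta)^{-1}(I-\Phi_j^h)^{-1}.
\end{equation*}
Comparing \eqref{eq:identity} with \eqref{eq:recursion}, downward induction yields
\begin{equation*}
\tfrac12(1-\theta)^{q-j}\Delta_j^{-1}\preceq\cP_j\preceq2(1-\theta)^{-(q-j)}\Delta_j^{-1}.
\end{equation*}
At $j=0$ this implies \eqref{eq:preconditioner}.

The construction forms $qp$ products of length $h$. Applying $\cP_j$ takes one application of $\cP_{j+1}$ and, by Horner's rule, at most $3h$ applications of $\Phi_j$. Each of these uses at most $2p$ unitaries, since $k\leq p$. Finally, $h=\mathcal O(\Lambda^2)$ and $p=\mathcal O((k+q^2)q^2\Lambda^4)$.
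\end{proof}

\end{document}
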